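\documentclass[a4paper]{article}

\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}
\setlist[enumerate]{noitemsep, topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{reductionrule}{Rule}
\newtheorem{openproblem}{Open Problem}

\newcommand{\Lang}[1]{\text{\normalfont\textsc{#1}}}
\newcommand{\Class}[1]{\mathrm{#1}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\itw}{itw}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vars}{vars}
\DeclareMathOperator{\dist}{dist}
\def\phi{\varphi}

\title{The Price of a Missing Tree Decomposition:\\
Lower Bounds for Solution-Preserving Encodings of MaxSAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

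\begin{document}
\maketitle

\begin{abstract}
  Bannach, Grover, and Hecher translate \Lang{maxsat} into \Lang{max3sat},
  \Lang{max2sat}, and quadratic unconstrained binary optimization
  (\Lang{qubo}) while increasing the incidence treewidth by a constant factor.
  Their translations read a tree decomposition, and they ask whether this can
  be avoided. We show that, unless $\Class{P}=\Class{NP}$, it cannot be
  avoided by any polynomial-time reduction that preserves solutions, meaning
  that the optima of the output project onto those of the input. The reduction
  may use any auxiliary variables and any weights. In fact, the output of such
  a reduction with blow-up $C$ can be used to approximate the treewidth of
  arbitrary graphs within $O(C^2)$. For solution-preserving reductions that
  work clause by clause, we determine the optimal output treewidth
  unconditionally: it is $\Theta(k\log d)$ for incidence treewidth $k$ and
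  clause length $d\geq k^2$.

  The same authors ask whether their constant factor can be replaced by an
  additive constant. We show that every \Lang{qubo} with $n$ variables can be
  written as a \Lang{max3sat} instance of incidence treewidth at most
  $0.947n+O(1)$. A positive answer, even one that preserves only the optimal
  cost, would therefore solve \Lang{qubo} with arbitrary integer weights in
  time $1.928^n$, up to a polynomial factor.
\end{abstract}

\section{Introduction}

An instance of \Lang{maxsat} is a weighted formula in conjunctive normal form
(a \Lang{wcnf}), and an optimal assignment falsifies clauses of least total
weight. Ising machines, such as quantum annealers, minimize quadratic
polynomials in binary variables, a task known as \Lang{qubo}. Before a formula
reaches such a machine, its long clauses have to be broken up. This step can
destroy the structure of the formula. For a permutation $\pi$, consider
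\[
  \phi=(x_1\vee x_2)\wedge(x_2\vee x_3)\wedge\dots\wedge(x_{n-1}\vee x_n)
  \wedge(\neg x_{\pi(1)}\vee\dots\vee\neg x_{\pi(n)}).
\]
The incidence graph is a path with one extra vertex, so the \emph{incidence
treewidth} $\itw(\phi)$ is two. The textbook reduction replaces the last clause
by a chain of ternary clauses. This is harmless if $\pi$ is the identity. For a
random $\pi$, it lays a second, unrelated path over the first, and the
treewidth becomes linear in~$n$.

A tree decomposition tells us how to split clauses safely. Bannach, Grover, and
Hecher~\cite{BGH24} use one to reduce \Lang{maxsat} to \Lang{max3sat} with a
factor of two in the incidence treewidth, and to \Lang{max2sat} and \Lang{qubo}
with a factor of three. For the \emph{primal treewidth} $\tw(\phi)$, their
reductions are better in two respects: they need no decomposition, and they
lose only an additive constant. Their two open problems ask whether these
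advantages carry over to the incidence treewidth. We prove a limitation for
each of them.

\subsection{Contribution I: Encodings Reveal Tree Decompositions}

Open Problem~2 of~\cite{BGH24} asks for a polynomial-time reduction to
\Lang{max3sat} that has no decomposition at hand and loses only a constant
factor. Hardness of approximating treewidth does not by itself exclude this.
The reduction does not have to output a decomposition, and it need not work by
splitting clauses. It may discard the graph of the input and build an unrelated
one, with auxiliary variables of high degree shared among many clauses.

We allow all of this and require only that solutions are preserved. An instance
$\psi$ is an \emph{encoding} of $\phi$ if it contains the variables of $\phi$,
and its optimal assignments, restricted to these variables, are exactly the
optimal assignments of $\phi$. This is the usual requirement for clausal
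encodings~\cite{MW20} and for penalty functions in annealing~\cite{Bian17}. Our
main theorem attaches a formula to each graph so that every encoding of small
treewidth gives away a good tree decomposition of that graph.

\begin{theorem}[Main Theorem]\label{thm:main}
  From a graph $G$ with $n$ vertices and an integer $K\geq4$, one can compute
  in time $\poly(n,K)$ a satisfiable \Lang{cnf} $\phi_{G,K}$ that has
  $\itw(\phi_{G,K})<2K$ whenever $\tw(G)<K$. Given in addition an integer $w$
  and the primal graph of any encoding $\psi$ of $\phi_{G,K}$ with
  $\tw(\psi)<w$, one can compute
  \begin{enumerate}
  \item a tree decomposition of $G$ of width $O(w^2/K)$ in polynomial time;
  \item a tree decomposition of $G$ of width at most $10w$ in time
    $(n+1)^{2^{8w/K}}\poly(|\vars(\psi)|)$.
  \end{enumerate}
  Neither algorithm needs a tree decomposition of $\psi$.
\end{theorem}

An \emph{encoder} maps every satisfiable \Lang{cnf} to an encoding of it. It
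has \emph{blow-up} $C$, for a nondecreasing function $C\geq1$, if inputs with
$\itw(\phi)\leq k$ lead to outputs with $\tw(\psi)\leq C(k)\cdot k$ for all
$k\geq1$. For \Lang{max3sat}, \Lang{max2sat}, and \Lang{qubo}, measuring
$\itw(\psi)$ instead changes the blow-up by at most a constant factor. Bonnet
recently proved that approximating treewidth within any constant is
$\Class{NP}$-hard~\cite{Bonnet26}, so we obtain:

\begin{corollary}[No Constant Blow-up]\label{cor:np}
  Unless $\Class{P}=\Class{NP}$, no polynomial-time encoder has constant
  blow-up. In particular, there is then no polynomial-time algorithm that maps
  every satisfiable \Lang{wcnf} $\phi$ to a \Lang{max3sat} or \Lang{qubo}
  encoding $\psi$ with $\itw(\psi)\leq O(\itw(\phi))$. This remains true if the
  encoder is told the bound $k$, and it holds for randomized encoders unless
  $\Class{RP}=\Class{NP}$.
\end{corollary}

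This answers Open Problem~2 of~\cite{BGH24} negatively for solution-preserving
reductions. The problem as posed demands only equal optimal costs. Reductions
that preserve the cost without being encodings are not covered by
Corollary~\ref{cor:np}.

The best known polynomial-time approximation of treewidth has ratio
$O(\sqrt{\log k})$~\cite{FHL08}. Feeding its output to the constructions
of~\cite{BGH24,LMM18} gives an encoder with blow-up $O(\sqrt{\log k})$.
Theorem~\ref{thm:main} shows that this approach is optimal up to squaring the
blow-up.

\begin{corollary}[Encoding Implies Approximation]\label{cor:approx}
  A polynomial-time encoder with blow-up $C$ yields a polynomial-time algorithm
  that computes, for graphs of treewidth $k\geq1$, tree decompositions of width
  $O\big(k\cdot C(2k+8)^2\big)$. In particular, blow-up $o(\log^{1/4}k)$ would
  give approximation ratio $o(\sqrt{\log k})$.
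\end{corollary}

Most encoders in use replace each clause by a gadget that depends on that
clause alone. More generally, call an encoder \emph{incremental} if adding
clauses to the input never removes a vertex or an edge from the primal graph of
the output. For these encoders we need no complexity assumption and no bound on
the running time.

\begin{theorem}[Incremental Encoders]\label{thm:incremental}
  Consider satisfiable \Lang{cnf}s of incidence treewidth at most $k$ whose
  clauses have at most $d$ literals, where $k\geq8$ and $d\geq k^2$.
  \begin{enumerate}
  \item Every incremental encoder outputs an instance of treewidth
    $\Omega(k\log d)$ on one of these formulas.
  \item There is a polynomial-time, clause-by-clause encoder into \Lang{3cnf}s
    that achieves treewidth $O(k\log d)$ on all of them.
  \end{enumerate}
\end{theorem}

\subsection{Contribution II: A Barrier for Additive Reductions}

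Open Problem~1 of~\cite{BGH24} asks for a polynomial-time algorithm that turns
a \Lang{wcnf} with a width-$k$ incidence decomposition into a \Lang{w2cnf} of
the same cost with an incidence decomposition of width $k+O(1)$. Such a
reduction would charge one variable for each clause in a bag. We construct
instances in which a clause does the work of more than one variable.

\begin{theorem}\label{thm:compress}
  Let $\gamma=\log_98<0.9464$. For every $\varepsilon>0$ there is a
  polynomial-time algorithm that maps a \Lang{w2cnf} $\phi$ with $n$ variables
  to a \Lang{w3cnf} encoding $\psi$ with $\cost(\psi)=\cost(\phi)$, together
  with an incidence decomposition of $\psi$ of width at most
  $(\gamma+\varepsilon)n+O_\varepsilon(1)$.
\end{theorem}

\begin{corollary}\label{cor:qubo}
  A \Lang{qubo} $H$ with $n$ variables and arbitrary integer weights can be
  solved in time $1.928^n\poly(|H|)$ if one of the following holds:
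  \begin{enumerate}
  \item Open Problem~1 of~\cite{BGH24} has a positive answer;
  \item \Lang{maxsat} with binary-encoded weights can be solved in time
    $2^k\poly(|\phi|)$, given a width-$k$ incidence decomposition.
  \end{enumerate}
\end{corollary}

The second item would extend the algorithm of~\cite{BGH24} for unary weights to
all weights. For small weights, the conclusion is known from Williams'
reduction to triangle detection~\cite{Williams05}. For weights of magnitude
$2^{O(n)}$, a base below two follows from the recent subcubic algorithms for
weighted triangles~\cite{AV26}. For example, the exponent $2.979$
of~\cite{BG26} gives a base of about $1.99$, whereas the base $1.928$
corresponds to an exponent of about $2.84$. We know of no algorithm that fast.
Corollary~\ref{cor:qubo} is thus a barrier to a positive answer; it does not
prove that the answer is negative.

\subsection{Related Work}

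Reductions that preserve the primal treewidth were studied by Iwata and
Yoshida~\cite{IY15}. Decomposition-guided clause splitting appears in Lampis et
al.~\cite{LMM18}. The closest earlier work on the graph side is by Markov and
Shi~\cite{MS11}, who use a tree decomposition to split the vertices of a graph
down to degree three. They suggest that an algorithm working without a
decomposition might help to construct one. Theorem~\ref{thm:main} proves a
statement of this kind for clauses, with splitting replaced by arbitrary
encodings.

Briquel et al.~\cite{BKM11} and Mengel and Wallon~\cite{MW20} use communication
complexity to show that certain functions have no encoding of small width. We
borrow their cut-and-paste argument. In our setting, narrow encodings exist and
the difficulty is to find one. Our algorithms use standard tools for graph
partitioning: spreading metrics~\cite{ENRS99}, threshold rounding for multiway
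cuts~\cite{GVY04}, and the random partitions of C\u{a}linescu et
al.~\cite{CKR04}. Feige and Mahdian~\cite{FM06} used VC dimension to find
balanced separators, and our Lemma~\ref{lem:cheap} resembles the classical
bound on the number of near-minimum edge cuts~\cite{KS96}.
Before~\cite{Bonnet26}, constant-factor hardness of treewidth was known under
the small set expansion hypothesis~\cite{WAPL14}.

Theorem~\ref{thm:compress} combines the three-way split of
Williams~\cite{Williams05} with Strassen's laser method~\cite{Strassen87}, in
the form given by Coppersmith and Winograd~\cite{CW90}. It embeds a triangle
problem into a problem of covering a set by three subsets.
Stoian~\cite{Stoian26} goes in the opposite direction and uses min-plus products
to speed up subset convolution.

\subsection{Structure of this Article}

Section~\ref{sec:prelim} fixes the notation and collects known facts.
Section~\ref{sec:main} proves the main theorem and its two corollaries.
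Section~\ref{sec:incremental} reuses these tools for
Theorem~\ref{thm:incremental}. Section~\ref{sec:compress} proves
Theorem~\ref{thm:compress} and can be read independently.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. An \emph{instance}
$\psi$ is a list of \emph{terms} over Boolean variables $\vars(\psi)$. A term
is a function of some of these variables with values in
$\mathbb{Z}\cup\{\infty\}$. The cost of an assignment is the sum of all terms,
$\cost(\psi)$ is the least cost, and an assignment is \emph{optimal} if its
cost is finite and equals $\cost(\psi)$. The terms of a \Lang{qubo} are
weighted monomials of degree at most two. The terms of a \Lang{wcnf} are
clauses, each of which costs its weight in $\mathbb{N}\cup\{\infty\}$ when it
is falsified. Clauses of weight $\infty$ are \emph{hard}. In a \Lang{w2cnf} or
\Lang{w3cnf}, clauses have at most two or three literals. A \Lang{cnf} has only
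hard clauses, so its optimal assignments are its models.

The \emph{primal graph} $G_\psi$ has vertex set $\vars(\psi)$ and a clique on
the variables of each term. The \emph{incidence graph} $I_\psi$ joins each term
to its variables. The following observation is the only property of the cost
function of an encoding that we use.

\begin{lemma}[Cut and Paste]\label{lem:paste}
  Let $U$ be a union of components of $G_\psi-S$, and let $\beta$ and $\beta'$
  be optimal assignments of $\psi$ that agree on $S$. Then the assignment that
  follows $\beta'$ on $U$ and $\beta$ elsewhere is optimal.
\end{lemma}
\begin{proof}
  Call this assignment $\mu$, and define $\mu'$ by exchanging the roles of
  $\beta$ and $\beta'$. The variables of a term lie in $U\cup S$ or avoid $U$.
  In both cases, the term contributes equally to $\cost(\mu)+\cost(\mu')$ and
  to $\cost(\beta)+\cost(\beta')=2\cost(\psi)$. Since neither $\mu$ nor $\mu'$
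  costs less than $\cost(\psi)$, both are optimal.
\end{proof}

\subsection{Tree Decompositions and Separators}

A \emph{tree decomposition} $(T,\chi)$ of a graph assigns a \emph{bag}
$\chi(t)$ of vertices to each node $t$ of a tree $T$. Every edge must lie in a
bag, and the bags containing a given vertex must form a nonempty subtree. The
\emph{width} is the largest bag size minus one, and the \emph{treewidth} is the
least possible width. We put $\tw(\psi)=\tw(G_\psi)$ and
$\itw(\psi)=\tw(I_\psi)$, and call a tree decomposition of $I_\psi$ an
\emph{incidence decomposition}. Always $\itw(\psi)\leq\tw(\psi)+1$. If all
terms have at most three variables, replacing each term in a bag by its
variables shows $\tw(\psi)+1\leq3(\itw(\psi)+1)$.

A vertex set $S$ \emph{separates} $X$ from $Y$ if it meets every path from $X$
to $Y$; it may contain vertices of $X$ and $Y$. It \emph{balances} a set $W$ in
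$G$ if every component of $G-S$ contains at most $3|W|/4$ vertices of $W$.

\begin{fact}[after Robertson and Seymour~\cite{RS95}]\label{fact:rs}
  Suppose that a subroutine returns, for every $W\subseteq V(G)$ with
  $|W|\geq2$, a set of at most $s$ vertices that balances $W$, where $s$ is a
  positive integer. Then a tree decomposition of $G$ of width at most $5s$ can
  be computed with at most $|V(G)|$ calls and polynomial additional time.
\end{fact}
\begin{proof}
  We recurse on connected sets $D$ whose neighborhood satisfies
  $|N(D)|\leq4s$, starting with the components of $G$. Pick $v\in D$, let
  $W=N(D)\cup\{v\}$, and let $S$ balance $W$ (take $S=W$ if $|W|=1$). Create
  the bag $W\cup(S\cap D)$ and recurse on the components $D'$ of
  $G[D\setminus(S\cup\{v\})]$. The set $N(D')$ lies in the new bag. Its
  vertices outside $S$ belong to $W$ and to a single component of $G-S$. Hence
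  $|N(D')|\leq s+\lfloor3(4s+1)/4\rfloor=4s$.
\end{proof}

\begin{fact}[Bonnet~{\cite[Theorem~1]{Bonnet26}}]\label{fact:bonnet}
  For every fixed $r>1$, given a graph $G$ and a positive integer $k$, it is
  $\Class{NP}$-hard to distinguish $\tw(G)\leq k$ from $\tw(G)>rk$.
\end{fact}

A family $\mathcal F$ \emph{shatters} a set $M$ if every subset of $M$ has the
form $A\cap M$ with $A\in\mathcal F$.

\begin{fact}[Sauer--Shelah~\cite{Sauer72}]\label{fact:sauer}
  A family of subsets of an $n$-element set that shatters no set of more than
  $D$ elements has at most $(n+1)^D$ members.
\end{fact}

\section{From Graphs to Encodings and Back}\label{sec:main}

The formula $\phi_{G,K}$ has two parts. Parity constraints ensure that $G$ can
be added to the primal graph of any encoding at little cost in treewidth. A
small number of long clauses ensure that cutting this graph into $m$ pieces
takes $K\log m$ vertices. The long clauses add only $K$ to the incidence
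treewidth, but they leave so few cuts of size $O(K)$ that a balanced one
becomes easy to find.

\subsection{From Graphs to Formulas}

For every $v\in V(G)$, introduce a \emph{block} of variables
$X_v=\{x_{v,1},\dots,x_{v,K}\}$, and identify $v$ with $x_{v,1}$. Let $\Gamma$
be the graph on all these variables that consists of $G$ and a clique on each
block. For $A\subseteq V(G)$, write $X_A=\bigcup_{v\in A}X_v$. The \Lang{cnf}
$\phi_{G,K}$ is produced by two rules.

\begin{reductionrule}\label{rule:parity}
  For every edge $xy$ of $\Gamma$, introduce a variable $z_{xy}$ and the four
  ternary clauses that express $z_{xy}=x\oplus y$.
\end{reductionrule}

\begin{reductionrule}\label{rule:long}
  For every $j\in[K]$, introduce a variable $s_j$ and the clause
  $c_j=\big(s_j\vee\bigvee_{v\in V(G)}x_{v,j}\big)$.
\end{reductionrule}

\begin{lemma}\label{lem:width}
  Every assignment of $V(\Gamma)$ extends to a model of $\phi_{G,K}$. If
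  $\tw(G)<K$, then $\itw(\phi_{G,K})<2K$.
\end{lemma}
\begin{proof}
  For the first claim, compute the parities and set every $s_j$ to true. For
  the second, take a tree decomposition of $G$ with bags of size at most $K$.
  For each $v$, attach the bag $X_v$ to a bag containing~$v$. For each edge
  $xy$ of $\Gamma$, attach a path of four bags $\{x,y,z_{xy},c\}$, one for each
  clause $c$ of Rule~\ref{rule:parity}, to a bag containing $x$ and $y$. Attach
  the bags $\{s_j\}$ anywhere. As $K\geq4$, all bags have size at most~$K$.
  Finally, add $c_1,\dots,c_K$ to every bag.
\end{proof}

\subsection{From Encodings to Connectivity}

For the rest of the proof of Theorem~\ref{thm:main}, let $\psi$ be an encoding
of $\phi_{G,K}$ with $\tw(\psi)<w$, and let
\[
  J=G_\psi\cup\Gamma.
\]
Paths and separation refer to $J$ unless stated otherwise. Note that $G$ is a
subgraph of $J$. The graph $G_\psi$ may contain no edge of $\Gamma$ at all, so
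we first have to bound the treewidth of $J$.

\begin{lemma}\label{lem:rigid}
  The graph $J$ has a tree decomposition with bags of size at most $2w$. In
  particular, $K\leq2w$.
\end{lemma}
\begin{proof}
  Let $(T,\chi)$ be a tree decomposition of $G_\psi$ with bags of size at most
  $w$. For every variable $x$, fix a node $h(x)$ whose bag contains $x$. For an
  edge $xy$ of $\Gamma$, let $m$ be the node that lies on all three paths
  between $h(x)$, $h(y)$, and $h(z_{xy})$. Add $x$ to all bags on the path from
  $h(x)$ to $m$, and add $y$ to all bags on the path from $h(y)$ to $m$. Doing
  this for all edges gives a tree decomposition of $J$.

  Fix a node $t$, and let $D\subseteq V(\Gamma)\setminus\chi(t)$ be the set of
  variables added to its bag. We claim that optimal assignments $\beta$ and
  $\beta'$ that agree on $\chi(t)$ also agree on $D$. Let $x\in D$ be added
  because of the edge $xy$. Then $t\neq h(x)$, and $t$ lies on the paths from
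  $h(x)$ to $h(y)$ and to $h(z_{xy})$. Let $T'$ be the component of $T-t$ that
  contains $h(x)$, and let $U$ consist of the variables that occur in the
  original bags of $T'$ but not in $\chi(t)$. The set $U$ is a union of
  components of $G_\psi-\chi(t)$. It contains $x$, but neither $y$ nor
  $z_{xy}$. By Lemma~\ref{lem:paste}, following $\beta'$ on $U$ and $\beta$
  elsewhere is optimal, and therefore satisfies $\phi_{G,K}$. Hence
  \[
    \beta'(x)=\beta(y)\oplus\beta(z_{xy})=\beta(x),
  \]
  which proves the claim.

  By Lemma~\ref{lem:width}, all $2^{|D|}$ assignments of $D$ occur in optimal
  assignments of $\psi$. They are determined by the values on $\chi(t)$, so
  $|D|\leq|\chi(t)|\leq w$. Finally, $K\leq2w$ because a block is a clique of
  $J$ and thus lies in a bag.
\end{proof}

\begin{lemma}\label{lem:classes}
  For every $W\subseteq V(G)$ with $|W|\geq2$, there are a set
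  $B\subseteq V(J)$ of size at most $2w$ and a partition of $V(G)$ into classes
  with the following properties. Every class contains at most $|W|/2$ vertices
  of $W$, and $B$ separates $X_u$ from $X_v$ whenever $u$ and $v$ lie in
  different classes. Moreover, some union $A$ of classes satisfies
  $|W|/3\leq|A\cap W|\leq2|W|/3$.
\end{lemma}
\begin{proof}
  In the decomposition of Lemma~\ref{lem:rigid}, each clique $X_v$ lies in the
  bag of some node $t_v$. Choose a centroid $t$, that is, a node such that each
  component of $T-t$ contains $t_v$ for at most half of the $v\in W$. Let $B$
  be the bag of $t$. Form a class $\{v\mid t_v\in T'\}$ for each component $T'$
  of $T-t$, and a class $\{v\}$ for each $v$ with $t_v=t$. These classes have
  the first two properties. If one of them contains at least $|W|/3$ vertices
  of $W$, let it be $A$. Otherwise, add classes to $A$ until
  $|A\cap W|\geq|W|/3$.
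\end{proof}

So small balanced separators exist in $J$. The next two lemmas provide the
means to find them.

\begin{lemma}\label{lem:multiway}
  Let $\emptyset\neq M\subseteq V(G)$. If $S$ separates $X_u$ from $X_v$ for
  all distinct $u,v\in M$, then $|S|\geq K\log|M|$.
\end{lemma}
\begin{proof}
  For a map $f\colon[K]\to M$, consider the model of $\phi_{G,K}$ in which all
  $s_j$ are false and $x_{v,j}$ is true exactly if $f(j)=v$. Extend it to an
  optimal assignment $\beta_f$ of $\psi$. It suffices to show that these
  $|M|^K$ assignments differ pairwise on $S$.

  Suppose that $\beta_f$ and $\beta_g$ agree on $S$, although
  $f(j)=u\neq v=g(j)$ for some $j$. They disagree on $x_{u,j}$ and on
  $x_{v,j}$, so neither variable is in $S$. The component $U$ of $G_\psi-S$
  that contains $x_{u,j}$ does not contain $x_{v,j}$. The assignment that
  follows $\beta_g$ on $U$ and $\beta_f$ elsewhere therefore falsifies $c_j$.
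  By Lemma~\ref{lem:paste} it is optimal, a contradiction.
\end{proof}

We need a fractional version of this bound. A \emph{length function} is a map
$\lambda\colon V(J)\to\mathbb{R}_{\geq0}$, and $\|\lambda\|$ is the sum of its
values. The length of a path is the sum of $\lambda$ over all its vertices,
including the ends. For distinct $u,v\in V(G)$, let $\dist(u,v)$ be the least
length of a path from $X_u$ to $X_v$, and put $\dist(u,u)=0$. For $y\in V(J)$,
let $a_u(y)$ be the least length of a path from $X_u$ to $y$, not counting $y$
itself. A minimum over no paths is $\infty$. We have
\begin{align}
  a_u(y')&\leq a_u(y)+\lambda(y) &&\text{for every edge $yy'$ of $J$,}
  \label{eq:edge}\\
  a_u(y)&\leq\dist(u,v)\leq a_u(y)+\lambda(y) &&\text{for every $y\in X_v$,}
  \label{eq:block}
\end{align}
where the first inequality of~\eqref{eq:block} uses that $X_v$ is a clique.

\begin{lemma}\label{lem:packing}
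  Let $\lambda$ be a length function, $\delta>0$, and
  $\emptyset\neq M\subseteq V(G)$. If $\dist(u,v)\geq\delta$ for all distinct
  $u,v\in M$, then $K\log|M|\leq2\|\lambda\|/\delta$.
\end{lemma}
\begin{proof}
  Let $a(y)=\min_{u\in M}a_u(y)$. Choose $\rho$ uniformly from $[0,\delta/2)$
  and put
  \[
    S=\{\,y\mid a(y)\leq\rho<a(y)+\lambda(y)\,\}.
  \]
  The expected size of $S$ is at most $2\|\lambda\|/\delta$. By
  Lemma~\ref{lem:multiway}, it remains to show that $S$ always separates the
  blocks of $M$ from each other.

  Suppose that a path $y_0,\dots,y_q$ from $X_u$ to $X_v$ avoids $S$, for
  distinct $u,v\in M$. Starting from $a(y_0)=0$, induction with~\eqref{eq:edge}
  gives $a(y_i)+\lambda(y_i)\leq\rho$ for all $i$. Pick $u_i\in M$ with
  $a_{u_i}(y_i)=a(y_i)$, where we may take $u_0=u$ and $u_q=v$. For some $i$ we
  have $u_i\neq u_{i+1}$, and the edge $y_iy_{i+1}$ shows
  $\dist(u_i,u_{i+1})\leq2\rho<\delta$. This is a contradiction.
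\end{proof}

\subsection{From Connectivity to Separators}

Rounding the linear program for balanced separators usually loses a factor
logarithmic in the number of terminals. By Lemma~\ref{lem:packing}, our
terminals gather around $2^{O(w/K)}$ centers, and only the number of centers
matters.

\begin{lemma}\label{lem:round}
  Given $J$ and $W\subseteq V(G)$ with $|W|\geq2$, one can compute in
  polynomial time a set of $O(w^2/K)$ vertices that balances $W$ in $G$.
\end{lemma}
\begin{proof}
  We proceed in three steps: \emph{(i)} we solve a linear program, \emph{(ii)}
  we round it at random to a set that balances $W$, and \emph{(iii)} we bound
  the size of this set and remove the randomness.

  For \emph{(i)}, minimize $\|\lambda\|$ over all length functions with
  \begin{equation}\label{eq:spread}
    \sum_{v\in W}\min\{1,\dist(u,v)\}\geq|W|/2\qquad\text{for all $u\in W$.}
  \end{equation}
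  This is a linear program: for $u\neq v$, represent the minimum by a variable
  that is bounded by $1$ and by the length of every path from $X_u$ to $X_v$.
  Shortest paths give a separation oracle, so an optimal $\lambda$ can be found
  in polynomial time. The indicator function of the set $B$ from
  Lemma~\ref{lem:classes} is feasible, and thus $\|\lambda\|\leq2w$. Greedily
  choose a maximal set $M\subseteq W$ with pairwise distances at least $1/6$.
  Lemma~\ref{lem:packing} gives $\log|M|\leq24w/K$.

  For \emph{(ii)}, choose $\rho$ uniformly from $[1/6,1/3)$ and, independently,
  a uniformly random order of $M$. The \emph{owner} of $y\in V(J)$ is the first
  $u\in M$ with $a_u(y)\leq\rho$, if there is one. Let $S$ consist of all $y$
  that have an owner $u$ with $a_u(y)+\lambda(y)>\rho$.

  If $y\notin S$ has owner $u$, then by~\eqref{eq:edge} every neighbor of $y$
  has an owner that comes no later than $u$. By symmetry, the vertices of a
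  component of $J-S$ all have the same owner or all have none. Every
  $v\in W\setminus S$ has an owner, by~\eqref{eq:block} and the maximality of
  $M$. If this owner is $u$, then~\eqref{eq:block} gives
  $\dist(u,v)\leq\rho<1/3$. If a fraction $q$ of $W$ is within distance $1/3$
  of $u$, then~\eqref{eq:spread} implies $q/3+(1-q)\geq1/2$, that is,
  $q\leq3/4$. Hence $S$ balances $W$ in $J$, and $S\cap V(G)$ balances $W$ in
  the subgraph $G$.

  For \emph{(iii)}, fix $y$ and sort $M$ as $u_1,u_2,\dots$ by nondecreasing
  $a_u(y)$. If $y\in S$ has owner $u_i$, then two independent events occur.
  First, $a_{u_i}(y)\leq\rho<a_{u_i}(y)+\lambda(y)$, which has probability at
  most $6\lambda(y)$. Second, $u_i$ precedes $u_1,\dots,u_{i-1}$ in the random
  order, which has probability $1/i$. Summing over $i$ and $y$ and using
  $K\leq2w$, we get
  \[
    \mathbb{E}|S|\leq6\|\lambda\|(1+\ln|M|)\leq12w(1+24w/K)\leq312\,w^2/K.
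  \]
  The numbers $a_u(y)$ and $a_u(y)+\lambda(y)$ divide the range of $\rho$ into
  polynomially many intervals, and we try one value from each. For fixed
  $\rho$, we build the order by the method of conditional expectations. These
  are easy to compute. If a prefix of the order has not yet determined the
  owner of $y$, then all $u$ with $a_u(y)\leq\rho$ are equally likely to become
  its owner.
\end{proof}

If $w/K$ is constant, we can also list all relevant cuts. Call
$A\subseteq V(G)$ \emph{cheap} if some set of at most $2w$ vertices separates
$X_A$ from $X_{V(G)\setminus A}$.

\begin{lemma}\label{lem:cheap}
  There are at most $(n+1)^{2^{8w/K}}$ cheap sets. They can be listed, with
  their separators, in time $(n+1)^{2^{8w/K}}\poly(|V(J)|)$.
\end{lemma}
\begin{proof}
  Let $M\neq\emptyset$ be shattered by the cheap sets. For each $Q\subseteq M$,
  choose a cheap set $A$ with $A\cap M=Q$, and let $S_Q$ be its separator.
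  Define $\lambda(y)$ as the fraction of the sets $Q$ with $y\in S_Q$. Then
  $\|\lambda\|\leq2w$. For distinct $u,v\in M$, half of the sets $Q$ contain
  exactly one of $u$ and $v$, and for these $S_Q$ meets every path from $X_u$
  to $X_v$. Thus $\dist(u,v)\geq1/2$. Lemma~\ref{lem:packing} gives
  $|M|\leq2^{8w/K}$, and Fact~\ref{fact:sauer} gives the first claim.

  To list the cheap sets, go through the vertices of $G$ one by one. Maintain
  all ordered partitions $(A,A')$ of the vertices seen so far for which $X_A$
  can be separated from $X_{A'}$ by a set $S$ of size at most $2w$. This
  condition is tested by a maximum flow computation, and it is inherited by
  restrictions to fewer vertices. Each maintained partition extends to a cheap
  set. Indeed, every clique $X_v$ meets at most one component of $J-S$, so we
  can add an unseen $v$ to $A$ if $X_v$ and $X_A$ meet a common component, and
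  to $A'$ otherwise. We therefore never maintain more partitions than there are
  cheap sets.
\end{proof}

\subsection{From Separators to Tree Decompositions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Lemma~\ref{lem:width} gives the claims about $\phi_{G,K}$. Item~1 follows
  from Lemma~\ref{lem:round} and Fact~\ref{fact:rs}; this algorithm does not
  use the value of $w$. For Item~2, list the cheap sets with
  Lemma~\ref{lem:cheap}. Given $W$, the set $A$ of Lemma~\ref{lem:classes} is
  cheap, so we find in the list a set containing between one third and two
  thirds of $W$. If $S$ is its separator, then $S\cap V(G)$ balances $W$ in
  $G$. Apply Fact~\ref{fact:rs} with $s=2w$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:np} and~\ref{cor:approx}]
  Let $G$ have $n$ vertices and treewidth $k\geq1$. For every
  $K\in\{4,\dots,n+4\}$, run the encoder on $\phi_{G,K}$, telling it the bound
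  $2K$ if it expects one. Apply Item~1 of Theorem~\ref{thm:main} to the result.
  Abort runs that exceed their polynomial time bound, and return the narrowest
  valid tree decomposition of $G$ that was found.

  For $K=k+4$ we have $\itw(\phi_{G,K})<2K$, so the theorem applies with
  $w=\lfloor2K\cdot C(2K)\rfloor+1$. The returned width is therefore
  $O(k\cdot C(2k+8)^2)$, which proves Corollary~\ref{cor:approx}. For constant
  $C$, Fact~\ref{fact:bonnet} now gives $\Class{P}=\Class{NP}$. If the encoder
  is randomized and succeeds with probability at least $1/2$, we may miss a
  narrow decomposition but never report a false one. This gives
  $\Class{RP}=\Class{NP}$.
\end{proof}

\section{Intermezzo: Encoding Clause by Clause}\label{sec:incremental}

An incremental encoder has to commit to a treatment of the long clauses before
it sees the edges of $G$. By Lemma~\ref{lem:cheap}, this leaves only few cheap
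sets, and a random path crosses all the balanced ones too often.

\begin{lemma}[First Part of Theorem~\ref{thm:incremental}]
  Let $n$ be sufficiently large and $4\leq K\leq\sqrt n$. For every incremental
  encoder, there is a path $P$ with vertex set $[n]$ such that the encoding of
  $\phi_{P,K}$ has treewidth at least $w=\lfloor(K\log n)/16\rfloor$.
\end{lemma}
\begin{proof}
  Suppose that all these encodings have treewidth less than $w$. Let $G_0$ be
  the edgeless graph on~$[n]$. Write $J_P$ and $J_0$ for the graph $J$ obtained
  from the encodings of $\phi_{P,K}$ and $\phi_{G_0,K}$. Every clause of
  $\phi_{G_0,K}$ is a clause of $\phi_{P,K}$. Hence the encoding of
  $\phi_{G_0,K}$ also has treewidth less than $w$, and $J_0$ is a subgraph of
  every $J_P$. A set that is cheap in $J_P$ is thus cheap in $J_0$. By
  Lemma~\ref{lem:cheap}, at most $(n+1)^{\sqrt n}$ sets are cheap in $J_0$.

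  For every $P$, Lemma~\ref{lem:classes} with $W=[n]$ gives a set $A$ with
  $n/3\leq|A|\leq2n/3$ that is cheap in $J_P$. Its separator meets every edge
  of $P$ that leaves $A$, so there are at most $4w$ such edges.

  Now fix a set $A$ of this size, and let $P$ visit $[n]$ in uniformly random
  order. Recording membership in $A$ along $P$ gives one of
  $\binom{n}{|A|}\geq2^{n/3}$ equally likely binary strings. At most $2n^{4w}$
  strings of length $n$ change their value at most $4w$ times. A union bound
  over the cheap sets of $J_0$ yields
  \[
    1\leq(n+1)^{\sqrt n}\cdot2n^{4w}\cdot2^{-n/3}.
  \]
  As $w\leq\sqrt n\log n$, this is false for large $n$.
\end{proof}

To obtain Item~1, take $n=d-1$ and $K=\lfloor k/2\rfloor$. The clauses of
$\phi_{P,K}$ have at most $d$ literals, and $\itw(\phi_{P,K})\leq k$ by
Lemma~\ref{lem:width}. The finitely many small values of $d$ only affect the
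hidden constant, since the treewidth is positive by Lemma~\ref{lem:rigid}. The
matching upper bound is the folklore logarithmic encoding.

\begin{lemma}[Second Part of Theorem~\ref{thm:incremental}]
  There is a polynomial-time, clause-by-clause encoder into \Lang{3cnf}s that
  achieves treewidth $O(k\log d)$.
\end{lemma}
\begin{proof}
  Keep unit clauses. For a clause $c=(\ell_0\vee\dots\vee\ell_{q-1})$ with
  $q\geq2$, introduce $r=\lceil\log q\rceil$ variables and read them as a
  binary number $p_c$. Replace $c$ by the clauses
  $(p_c\neq i)\vee\ell_{\min\{i,q-1\}}$ for $0\leq i<2^r$. Some value of $p_c$
  satisfies all of them exactly if $c$ is satisfied.

  In a width-$k$ incidence decomposition of the input, replace every clause $c$
  by the bits of $p_c$, if any. This gives a tree decomposition of the new
  primal graph with bags of size at most $(k+1)\lceil\log d\rceil$. Each new
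  clause has $r+1$ variables, which share a bag. Split it into ternary clauses
  in the textbook way, using at most $r$ further variables, and attach one bag
  of size at most $2r+1$ for it.
\end{proof}

\section{Compressing QUBOs via Shared Clauses}\label{sec:compress}

At a node of a tree decomposition where three branches meet, a variable has two
states, while a clause can be left to any one of three branches. We use this to
keep copies of variables consistent. Think of the branches as three players. If
two players share three clauses so that the first satisfies one and the second
satisfies the other two, they agree on a ternary digit. The pattern of who
takes how many clauses can carry almost a second ternary digit, known to all
three players. Three clauses then do the work of nearly $\log 9$ variables.

We begin with the patterns. Let $N$ be a multiple of three. A vector in
$\{0,1,2\}^N$ is \emph{balanced} if each value occurs $N/3$ times. A triple
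$(u_1,u_2,u_3)$ of balanced vectors is \emph{valid} if
$u_1+u_2+u_3=\mathbf3$, where $\mathbf3=(3,\dots,3)$. A column of a valid
triple contains at most one zero, and there are $N$ zeros in total. Hence every
column is a permutation of $(0,1,2)$. The next lemma is the hashing argument of
Coppersmith and Winograd~\cite{CW90}, which we spell out for our case.

\begin{lemma}\label{lem:matching}
  There is a family of valid triples $(u_1^s,u_2^s,u_3^s)$, indexed by a set
  $\Sigma$ with $3^N2^{-O(\sqrt N)}\leq|\Sigma|\leq3^N$, such that
  $u_1^s+u_2^{s'}+u_3^{s''}=\mathbf3$ holds only if $s=s'=s''$.
\end{lemma}
\begin{proof}
  There are $B\geq3^N/(N+1)^2$ balanced vectors. By symmetry, each occurs in
  each position of the same number $D$ of valid triples, and $1\leq D\leq2^N$.
  Choose a prime $p$ with $6D<p\leq12D$. By Behrend's
  construction~\cite{Behrend46}, there is a set $\Lambda\subseteq\mathbb{Z}_p$
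  of size at least $p\,2^{-O(\sqrt{\log p})}$ in which $a+b=2c$ implies
  $a=b=c$. Choose $\xi\in\mathbb{Z}_p^N$ and $\eta_1,\eta_2\in\mathbb{Z}_p$
  uniformly and independently, and put
  \[
    h_1(u)=\langle\xi,u\rangle+\eta_1,\qquad
    h_2(u)=\langle\xi,u\rangle+\eta_2,\qquad
    h_3(u)=\tfrac12\big(\langle\xi,\mathbf3-u\rangle+\eta_1+\eta_2\big).
  \]
  Valid triples satisfy $h_1(u_1)+h_2(u_2)=2h_3(u_3)$. Say that a valid triple
  \emph{survives} if these three values lie in $\Lambda$, in which case they
  are equal. For every fixed $\xi$, this has probability $|\Lambda|/p^2$.

  A valid triple $u$ shares a vector, in the same position, with at most $3D$
  other valid triples $u'$. If $u$ and such a $u'$ both survive, all six hash
  values agree, so $\langle\xi,u_1-u_1'\rangle=\langle\xi,u_2-u_2'\rangle=0$.
  One of the two differences is nonzero modulo $p$. Given that $u$ survives,
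  $\xi$ is still uniform, so $u'$ survives with probability at most $1/p$. Keep
  the survivors that share no vector in this way with another survivor. Their
  expected number is at least
  \[
    BD\cdot\frac{|\Lambda|}{p^2}\Big(1-\frac{3D}{p}\Big)
    \geq\frac{B|\Lambda|}{24p}\geq3^N2^{-O(\sqrt N)}.
  \]
  Fix an outcome that attains this bound. The kept triples have distinct first
  vectors, so there are at most $3^N$ of them. If $(u_1^s,u_2^{s'},u_3^{s''})$
  is valid, then it survives and shares a vector with each of the kept triples
  $s$, $s'$, and $s''$. It therefore equals all three.
\end{proof}

\begin{lemma}\label{lem:gadget}
  For every $\varepsilon>0$ there are positive integers $r,\sigma,\tau$ with
  $\sigma+2\tau\leq r\leq(\gamma+\varepsilon)(\sigma+3\tau)$, and maps
  $F_1,F_2,F_3$ from $\{0,1\}^\sigma\times\{0,1\}^\tau\times\{0,1\}^\tau$ to
  subsets of $[r]$, such that
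  \[
    F_1(s,y,z)\cup F_2(s',x,z')\cup F_3(s'',x',y')=[r]
    \quad\Longleftrightarrow\quad
    s=s'=s''\text{ and }(x,y,z)=(x',y',z').
  \]
\end{lemma}
\begin{proof}
  Apply Lemma~\ref{lem:matching}, and let $r=3N$,
  $\sigma=\lfloor\log|\Sigma|\rfloor$, and $\tau=\lfloor(N/3)\log3\rfloor$.
  Then $\sigma+2\tau\leq\frac53N\log3\leq r$ and
  $\sigma+3\tau\geq N\log9-O(\sqrt N)$. Since $\gamma=3/\log9$, the
  inequalities hold for large $N$. Identify $[r]$ with $[N]\times[3]$, regard
  $\{0,1\}^\sigma$ as a subset of $\Sigma$, and regard $\{0,1\}^\tau$ as a
  subset of $[3]^{N/3}$.

  Given $s$, the zeros of $u_1^s$, $u_2^s$, and $u_3^s$ partition the $N$
  columns into three sets of size $N/3$. Write the ternary digits of $x$ on the
  first set, those of $y$ on the second, and those of $z$ on the third. The
  arguments of $F_i$ determine the digit $e_j$ of every column $j$ in which
  $u_i^s$ is nonzero. From the set $\{j\}\times[3]$, let $F_i$ contain nothing
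  if the $j$th entry of $u_i^s$ is $0$, the element $(j,e_j)$ if it is $1$, and
  the other two elements if it is $2$.

  Consistent arguments clearly give a cover of $[r]$. Conversely, each of the
  three sets has exactly $N$ elements, so a cover is a partition. Counting in
  each column gives $u_1^s+u_2^{s'}+u_3^{s''}=\mathbf3$, and hence $s=s'=s''$.
  In every column, the two players with nonzero entries must then use the same
  digit. This means $(x,y,z)=(x',y',z')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
  Fix the constant-size maps of Lemma~\ref{lem:gadget}. After adding dummy
  variables, divide the variables of $\phi$ into
  $g=\lceil n/(\sigma+3\tau)\rceil$ groups, each of the form $(s,x,y,z)$ with
  $\sigma$, $\tau$, $\tau$, and $\tau$ variables.

  \paragraph*{The Formula:} In every group, player~1 receives private copies of
  $(s,y,z)$, player~2 of $(s,x,z)$, and player~3 of $(s,x,y)$. Identify each
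  original variable with one of its copies. Each variable is missed by at most
  one player, so any two variables are held by a common player. Give each
  clause of $\phi$ to one player who holds its variables, and state it, with
  its weight, on that player's copies.

  For every player $i$, group $j$, and $e\in[r]$, introduce a variable
  $o_{i,j,e}$. Add hard clauses that make it true exactly if $e$ belongs to
  $F_i$, evaluated on the copies that player $i$ holds in group $j$. We obtain
  these clauses from the truth table and split them into ternary ones. For each
  pair $(i,j)$, the copies, the variables $o_{i,j,e}$, and the clauses and
  auxiliary variables just added form a \emph{local part} with
  $O_\varepsilon(1)$ vertices in $I_\psi$. Finally, add the $gr$ hard
  \emph{shared clauses}
  \[
    (o_{1,j,e}\vee o_{2,j,e}\vee o_{3,j,e})\qquad
    \text{for $j\in[g]$ and $e\in[r]$.}
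  \]
  By Lemma~\ref{lem:gadget}, an assignment of the copies can be extended to
  satisfy all new hard clauses exactly if the copies of each variable agree.
  Its cost is then the cost of the corresponding assignment of $\phi$. So
  $\psi$ encodes $\phi$, and $\cost(\psi)=\cost(\phi)$.

  \paragraph*{The Decomposition:} The root bag consists of the shared clauses.
  For each player $i$, attach a path of $g$ bags. The $j$th bag contains the
  player's copies from groups $1,\dots,j-1$, the local part of $(i,j)$, and the
  shared clauses of groups $j,\dots,g$. The last bag contains all copies of the
  player. For each clause of $\phi$ given to the player, attach to it a bag
  with these copies and that clause. This is a tree decomposition of $I_\psi$.
  As $\sigma+2\tau\leq r$, every bag has size at most
  $gr+O_\varepsilon(1)\leq(\gamma+\varepsilon)n+O_\varepsilon(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qubo}]
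  Item~1 implies Item~2. Indeed, contracting each clause of a \Lang{w2cnf} into
  one of its variables turns an incidence decomposition into a tree
  decomposition of the primal graph of no larger width. On width $k+O(1)$, the
  standard dynamic program takes time $2^k$ times a polynomial.

  Assume Item~2. After subtracting its minimum, a term of $H$ is a nonnegative
  function of at most two variables. It is thus a sum of weighted clauses, one
  for each assignment. Up to a known constant, $H$ is therefore a \Lang{w2cnf}
  with $n$ variables. Apply Theorem~\ref{thm:compress} and solve the result in
  time $2^{(\gamma+\varepsilon)n}\poly(|H|)$. As $2^\gamma<1.9271$, a small
  $\varepsilon$ proves the claim.
\end{proof}

\section{Conclusion and Future Research}

The tree decomposition used by the reductions of~\cite{BGH24} for incidence
treewidth is needed in a precise sense. An encoder that achieves the same bound
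up to a constant factor can be used to compute tree decompositions of nearly
optimal width. Table~\ref{table:results} lists what encoders can achieve with
and without this help. None of our lower bounds relies on the exponential time
hypothesis or its strong version.

\begin{table}[htbp]
  \caption{Worst-case treewidth of the output when encoding a \Lang{cnf} of
    incidence treewidth $k$ and clause length $d$. The lower bounds hold for
    encodings into any kind of instance. The upper bounds are achieved by
    \Lang{3cnf}s.}
  \label{table:results}
  \centering
  \smallskip
  \begin{tabular}{lll}
    \toprule
    Encoder & Lower Bound & Upper Bound\\
    \midrule
    polynomial time, decomposition given & -- & $O(k)$ \cite{BGH24,LMM18}\\
    polynomial time, no decomposition & not $O(k)$ unless $\Class{P}=\Class{NP}$
      & $O(k\sqrt{\log k})$ via \cite{FHL08}\\
    incremental, $d\geq k^2$ & $\Omega(k\log d)$ & $O(k\log d)$\\
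    \bottomrule
  \end{tabular}
\end{table}

The two algorithms of Theorem~\ref{thm:main} trade width for time. The first
squares the blow-up. The second loses only a constant factor, but its time
bound is polynomial only for constant blow-up.

\begin{openproblem}
  Does a polynomial-time encoder with blow-up $C$ always yield a
  polynomial-time approximation of treewidth with ratio $O(C(O(k)))$?
\end{openproblem}

In Section~\ref{sec:compress} we used only columns that two players split as
one and two. We made no attempt to optimize over other patterns.

\begin{openproblem}
  What is the least constant that can replace $\log_98$ in
  Theorem~\ref{thm:compress}?
\end{openproblem}

\end{document}
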